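\documentclass[oneside,12pt]{article}
\usepackage{amsmath,amsthm,amssymb,times,booktabs}
\usepackage[margin=1in]{geometry}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bn}{\mathbf{n}}
\DeclareMathOperator{\arsinh}{arsinh}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{From Depth to Distribution: Sharp Stability of $h$-Depth in Functional Data Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

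\begin{abstract}
The $h$-depth of a probability measure on a Hilbert space determines that measure whenever the depth is a kernel mean embedding. This article asks how accurately the depth must be known to determine the measure within a given Wasserstein distance. For random functions in a Sobolev ellipsoid of any smoothness $\alpha>0$, we find the number of digits required, up to a constant factor. One formula covers every such $h$-depth, every bandwidth, and a family of functional projection depths. The Gauss $h$-depth has a transition at $\alpha=1$, beyond which more smoothness does not improve the rate. It is suboptimal for every $\alpha$, as is the usual projection depth. The Laplace $h$-depth is optimal among all bounded kernels for every $\alpha$. We characterise the optimal $h$-depths and derive consequences for two-sample testing.
\end{abstract}

\section{Introduction: Recovering a Distribution from Its Depth}

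In functional data analysis the observations are elements of an infinite-dimensional space, where no Lebesgue density is available to describe their law. Statistical depth is one substitute. Throughout, $\calX$ is a real, separable, infinite-dimensional Hilbert space, and $\calP(S)$ is the set of Borel probability measures on $S\subseteq\calX$. We study the following depth of Cuevas, Febrero and Fraiman \cite{Cuevas2006,Cuevas2007}.

\begin{definition}\label{def:depth}
Let the profile $\kappa\colon[0,\infty)\to[0,1]$ be continuous and non-increasing, with $\kappa(0)=1$ and $\kappa(r)\to0$ as $r\to\infty$. The \emph{$h$-depth} of $x\in\calX$ with respect to $P\in\calP(\calX)$ is
\[ D(x;P)=\bbE_{X\sim P}\,\kappa(\norm{x-X}). \]
\end{definition}

Wynne and Nagy \cite{WN} observed that $D(\cdot;P)$ is a kernel mean embedding (KME) when $\kappa(\norm{x-y})$ is positive definite, and that certain functional projection depths are KMEs as well. They deduced that these depths can be estimated uniformly over $\calX$ at the parametric rate, and that the common ones characterise $P$. Neither result distinguishes one common profile from another. Nor do the two results combine into a quantitative statement about $P$, because the characterisation needs the depth exactly. We therefore ask:
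\begin{quote}
\emph{If two depth functions differ everywhere by at most $\varepsilon$, how far apart can the two distributions be, and which profile makes that distance smallest?}
\end{quote}
We compare distributions in the Wasserstein distance $W_p$, $1\le p<\infty$, the infimum of $(\bbE\norm{X-Y}^p)^{1/p}$ over all couplings. Some regularity is needed, since on the unit ball of $\calX$ the answer does not tend to zero with $\varepsilon$ (see Section~\ref{sec:optimal}). We fix an orthonormal basis $\{e_j\}_{j\ge1}$, write $x_j=\langle x,e_j\rangle$, and work on the Sobolev ellipsoid
\[ \calK=\Big\{x\in\calX\colon \sum_{j\ge1}j^{2\alpha}x_j^2\le1\Big\},\qquad \alpha>0. \]
For the trigonometric basis of $L^2([0,1])$ this is a ball of periodic functions with $\alpha$ derivatives. The quantity of interest is the modulus
\[ \omega(\varepsilon)=\sup\Big\{W_p(P,Q)\colon P,Q\in\calP(\calK),\ \sup_{x\in\calX}|D(x;P)-D(x;Q)|\le\varepsilon\Big\}. \]
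Our main result, Theorem~\ref{thm:main}, answers the question for every $h$-depth that is a KME. Table~\ref{tab} lists the principal cases.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Depth & $\alpha<1$ & $\alpha=1$ & $\alpha>1$\\
\midrule
Gauss, $\kappa(r)=e^{-r^2/2}$ & $(\log u/u)^{\alpha}$ & $(\log u)^2/u$ & $\log u/u$\\
Inverse multi-quadric; projection depth & $(\log u/u)^{\alpha}$ & $(\log u)^2/u$ & $1/u$\\
Laplace, $\kappa(r)=e^{-r}$ & $u^{-\alpha}$ & $1/u$ & $u^{-\alpha}$\\
\midrule
Best possible for a bounded kernel & $u^{-\alpha}$ & $1/u$ & $u^{-\alpha}$\\
\bottomrule
\end{tabular}
\caption{The exact order of $\omega(\varepsilon)$ as $\varepsilon\to0$, where $u=\log(1/\varepsilon)$. It does not depend on $p$.}
\label{tab}
\end{table}

As far as we know, the earlier results in infinite dimension are qualitative. Wynne and Duncan \cite{WD} proved that the squared exponential and inverse multi-quadric kernels are characteristic on Hilbert spaces, and Ziegel, Ginsbourger and D\"umbgen \cite{ZGD} treated all continuous, strictly positive definite radial kernels. Quantitative results exist in $\bbR^d$. Vayer and Gribonval \cite{VG} bound Wasserstein distances by powers of kernel distances on restricted classes, such as measures with smooth densities. Nguyen \cite{Nguyen} gives logarithmic bounds for inverting a Gaussian convolution. On a bounded interval, the order $\log u/u$ appears in the work of Wu and Yang \cite{WY} on Gaussian mixtures. It rests on a link between moments and Wasserstein distance, for which see also \cite{KV} and, for the dual problem in several variables, \cite{NS}. These results concern a finite dimension, whereas here the number of relevant coordinates grows as $\varepsilon\to0$ and their scales differ. Lei \cite{Lei} obtained logarithmic Wasserstein rates for empirical measures of functional data. Those rates reflect the same metric entropy as the last row of Table~\ref{tab}.

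Section~\ref{sec:kme} describes the depths that we consider. Section~\ref{sec:main} states the main theorem and derives Table~\ref{tab}. The two halves of the theorem are proved in Sections~\ref{sec:lower} and~\ref{sec:upper}. Section~\ref{sec:optimal} identifies the optimal depths and turns to testing, and Section~\ref{sec:conclusion} concludes.

\section{Depths as Kernel Mean Embeddings}\label{sec:kme}

By Schoenberg's theorem \cite{Schoenberg}, a profile from Definition~\ref{def:depth} makes $\kappa(\norm{x-y})$ a kernel, that is, a symmetric positive definite function on $\calX\times\calX$, if and only if
\begin{equation}\label{eq:mix}
\kappa(r)=\int_{(0,\infty)}e^{-r^2/(2h^2)}\,d\mu(h)
\end{equation}
for a probability measure $\mu$. We call $\mu$ the \emph{bandwidth distribution}.

To include projection depths, we allow a diagonal operator $T$ with
\[ Te_j=\tau_je_j,\qquad c_T\,j^{-\gamma}\le\tau_j\le j^{-\gamma}, \]
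where $\gamma\ge0$ and $c_T>0$. From now on, $\kappa$ is of the form \eqref{eq:mix} and
\[ k(x,y)=\kappa(\norm{T(x-y)}),\qquad D(x;P)=\int k(x,y)\,dP(y). \]
The $h$-depth is the case $T=I$, $\gamma=0$.

\begin{example}\label{ex:profiles}
Let $V$ be standard normal. A point mass $\mu$ gives the Gauss profile. The law of $1/|V|$ gives the inverse multi-quadric (IMQ) profile $(1+r^2)^{-1/2}$, and the law of $|V|$ gives the Laplace profile $e^{-r}$.

If $\gamma>1/2$, there is a centred Gaussian element $G$ of $\calX$ with covariance $T^2$. The functional projection depth $\bbE\exp(-\langle x-X,G\rangle^2/2)$, with $X\sim P$ independent of $G$, equals $D(x;P)$ for the IMQ profile \cite[Example 2]{WN}. Brownian directions correspond to $\gamma=1$ in their Karhunen--Lo\`eve basis.
\end{example}

\smallskip\noindent\textbf{Depth distance and maximum mean discrepancy.} Put
\[ \Delta(P,Q)=\sup_{x\in\calX}|D(x;P)-D(x;Q)|,\qquad \MMD(P,Q)^2=\iint k\,d(P-Q)\,d(P-Q). \]
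The maximum mean discrepancy $\MMD(P,Q)$ is the norm of $D(\cdot;P)-D(\cdot;Q)$ in the reproducing kernel Hilbert space of $k$ \cite{Gretton}. Write $\MMD_h$ for the discrepancy of the kernel $k_h(x,y)=\exp(-\norm{T(x-y)}^2/(2h^2))$. Then
\begin{equation}\label{eq:compare}
\tfrac12\MMD^2\le\Delta\le\MMD,\qquad \MMD^2=\int\MMD_h^2\,d\mu(h).
\end{equation}
The first inequality follows by integrating $D(\cdot;P)-D(\cdot;Q)$ against $P-Q$. The second follows from the reproducing property, and the identity from Fubini's theorem.

\smallskip\noindent\textbf{Conventions.} The positive constants $c,C,\delta_0$ depend only on $\alpha,\gamma,c_T,p$, and may change from line to line. In particular they do not depend on $h$ or $\mu$. We write $a\asymp b$ if $cb\le a\le Cb$, and $\widehat P(\xi)=\int e^{\ii\langle\xi,x\rangle}dP(x)$. We always assume $0<\delta\le\delta_0$, and set
\[ \beta=\alpha+\gamma,\qquad\lambda=1+\alpha+2\gamma,\qquad N=\lfloor\delta^{-1/\alpha}\rfloor. \]
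Thus $N$ is large, $N^\alpha\le1/\delta\le(2N)^\alpha$, and $\lambda+\alpha=2\beta+1$.

\section{Stability of Functional Depth}\label{sec:main}

It is convenient to work with the inverse of $\omega$.

\begin{definition}
The \emph{depth gap} at distance $\delta$ is
\[ \calG(\delta)=\inf\{\Delta(P,Q)\colon P,Q\in\calP(\calK),\ W_p(P,Q)\ge\delta\}. \]
\end{definition}

We have $\omega(\varepsilon)\le\delta$ if $\varepsilon<\calG(\delta)$, and $\omega(\varepsilon)\ge\delta$ if $\varepsilon>\calG(\delta)$. So $\log(1/\calG(\delta))$ counts the digits of the depth needed to locate the distribution within $\delta$. Define $\calE(h,\delta)=A(h,\delta)+B(h)$, where
\[ A(h,\delta)=\frac1\delta\sum_{j=1}^{N}j^{-\alpha}\log\Big(1+\frac{h^2j^{\lambda}}{\delta}\Big),\qquad B(h)=h^{-2/(2\beta+1)}. \]
The term $A$ is the cost of undoing the smoothing by a wide kernel. The term $B$ is the cost of a narrow kernel, under which a diffuse measure has small depth everywhere.

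\begin{theorem}\label{thm:main}
For a bandwidth distribution $\mu$, let
\[ L(\delta)=-\log\int e^{-\calE(h,\delta)}\,d\mu(h). \]
Then, for every $\mu$ and all $0<\delta\le\delta_0$,
\[ e^{-CL(\delta)}\le\calG(\delta)\le e^{-cL(\delta)}. \]
The upper bound is witnessed by two finitely supported measures whose supports are at distance at least $\delta$.
\end{theorem}

Before proving the theorem we evaluate its exponent. Put
\[ v=(\delta/h^2)^{1/\lambda},\qquad d=\lceil v\rceil,\qquad h_*=(\delta N^{-\lambda})^{1/2}. \]
The logarithm in $A$ equals $\log(1+(j/v)^\lambda)$, and $v\le N$ if and only if $h\ge h_*$.

\begin{lemma}\label{lem:size}
If $v\ge N$, then $A\le CN$ and $B\ge N$. If $v\le N$, then $A\ge cN\log(2N/v)$ and
\begin{equation}\label{eq:A}
A\asymp\begin{cases}
N\log(2N/v),&\alpha<1,\\
N\log(2N/d)\log(2N/v),&\alpha=1,\\
\delta^{-1}d^{1-\alpha}\log(2d/v),&\alpha>1.
\end{cases}
\end{equation}
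In particular $\calE\ge cN$ and $L\ge cN$. Moreover, $\calE(h,\delta/2)\asymp\calE(h,\delta)$ and $L(\delta/2)\asymp L(\delta)$.
\end{lemma}

\begin{proof}
For $v\ge N$, use $\log(1+y)\le y$ and $B=(v^\lambda/\delta)^{1/(\lambda+\alpha)}$.

Let $v\le N$. Indices $j<v$ exist only if $v>1$, in which case $d\asymp v$, and they contribute at most $\delta^{-1}v^{1-\alpha}$ to $A$. For $j\ge v/2$ we have $\log(1+(j/v)^\lambda)\asymp\log(4j/v)$. Summing over $d\le j\le N$ gives the upper bounds in \eqref{eq:A}. Keeping only $j\in[N/2,N]$ gives $A\ge cN\log(2N/v)$ for every $\alpha$. For the two remaining lower bounds, keep $j\in[\sqrt{dN}/2,N]$ if $\alpha=1$, and $j\in[d/2,d]$ if $\alpha>1$.

Finally, $\calE$ is non-increasing in $\delta$. Halving $\delta$ multiplies $N$ by at most an integer $M=M(\alpha)$. Since $\log(1+ay)\le a\log(1+y)$ for $a\ge1$, term $j$ of $A(h,\delta/2)$ is at most $4M^\lambda$ times term $\lceil j/M\rceil$ of $A(h,\delta)$. This proves the claim for $\calE$, and Jensen's inequality transfers it to $L$.
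\end{proof}

By the last assertion, it suffices to prove each half of Theorem~\ref{thm:main} with the distance $\delta$ changed by a constant factor.

\begin{example}[Gauss profile]\label{ex:gauss}
For $h=1$ we have $v=\delta^{1/\lambda}$ and $d=1$. By \eqref{eq:A}, $L(\delta)$ has order
\[ \delta^{-1/\alpha}\log(1/\delta),\qquad\delta^{-1}\log^2(1/\delta),\qquad\delta^{-1}\log(1/\delta) \]
for $\alpha<1$, $\alpha=1$ and $\alpha>1$, respectively. Inverting gives the first row of Table~\ref{tab}. Any other fixed bandwidth gives the same orders as $\delta\to0$.
\end{example}

\begin{example}[IMQ profile and projection depth]
Here $\mu((0,s])\le2e^{-1/(2s^2)}$. Let $\alpha\le1$. Restricting the integral to $h\in[1,2]$ bounds $L$ from above by the order in Example~\ref{ex:gauss}. Bandwidths with $h^2\ge\delta^{1+1/\alpha}$ have $v\le(2N)^{1/\lambda}$. As $\lambda>1$, \eqref{eq:A} shows that their $A$ is at least of that order. The remaining bandwidths have mass at most $2\exp(-\delta^{-1-1/\alpha}/2)$. So $L$ has the same order as for the Gauss profile.

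Let $\alpha>1$. For $h^2\ge\delta$ we have $A\ge c/\delta$, and the other bandwidths have mass at most $2e^{-1/(2\delta)}$. The set $\{\delta\le h^2\le2\delta\}$ has mass at least $e^{-C/\delta}$, and $\calE\le C/\delta$ on it. Hence $L(\delta)\asymp1/\delta$. This gives the second row of Table~\ref{tab}, for every $\gamma$.
\end{example}

\begin{example}[Laplace profile]
On $[h_*,2h_*]$ we have $\calE\asymp N$. This interval has mass at least $ch_*$, which is of the order of a power of $\delta$. Since always $L\ge cN$, we get $L(\delta)\asymp\delta^{-1/\alpha}$ and the third row of Table~\ref{tab}.
\end{example}

\section{Close Depths Force Close Distributions}\label{sec:lower}

We prove the lower bound on $\calG$ by passing from the discrepancy to characteristic functions, extrapolating to high frequencies, and smoothing. Throughout this section $P,Q\in\calP(\calK)$, $\MMD_h=\MMD_h(P,Q)$, and frequencies $\xi$ have finitely many non-zero coordinates.

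\smallskip\noindent\textbf{From the discrepancy to characteristic functions.} For $T=I$ the Gauss kernel is not the Fourier transform of a measure on $\calX$, so the usual spectral formula for $\MMD_h$ is unavailable. The discrepancy directly controls only integrals that carry a Gaussian weight. We remove that weight by complex interpolation, starting from the standard power series description of the Gaussian kernel space \cite{SHS}.

\begin{lemma}\label{lem:fourier}
With $\theta=\beta/(2\beta+2)$, for all $h>0$ and all $\xi$,
\[ |\widehat P(\xi)-\widehat Q(\xi)|\le2\exp\big(CB(h)+h^2\norm{T^{-1}\xi}^2\big)\,\MMD_h^{\theta}. \]
\end{lemma}

\begin{proof}
Let $\sigma$ be the image of $P-Q$ under $x\mapsto y=Tx/h$, and let $\eta=hT^{-1}\xi$ and $B=B(h)$. The measure $\sigma$ has total variation at most $2$, and it lives on the set where
\begin{equation}\label{eq:image}
\sum_jj^{2\beta}y_j^2\le h^{-2}=B^{2\beta+1}.
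\end{equation}
For a complex measure $\nu$ on this set, expanding $e^{\langle y,y'\rangle}$ over finitely supported multi-indices $\bn$ gives
\[ [\nu]^2:=\iint e^{-\norm{y-y'}^2/2}\,d\nu(y)\,d\bar\nu(y')=\sum_{\bn}\frac1{\bn!}\Big|\int y^{\bn}e^{-\norm y^2/2}\,d\nu(y)\Big|^2. \]
Note that $[\sigma]=\MMD_h$. By the Cauchy--Schwarz inequality, every $f(y)=\sum c_{\bn}y^{\bn}$ with $\norm f_F^2:=\sum\bn!\,|c_{\bn}|^2<\infty$ satisfies
\begin{equation}\label{eq:fock}
\Big|\int f(y)e^{-\norm y^2/2}\,d\nu(y)\Big|\le\norm f_F\,[\nu].
\end{equation}
Termwise integration is allowed because $\sum|c_{\bn}y^{\bn}|\le\norm f_Fe^{\norm y^2/2}$. Direct expansion gives, for complex $\rho_j$ with $|\rho_j|<1$,
\begin{equation}\label{eq:norms}
\big\lVert e^{\langle y',\cdot\rangle+\ii\langle\eta,\cdot\rangle}\big\rVert_F^2=e^{\norm{y'}^2+\norm\eta^2},\qquad
\big\lVert e^{\sum_j\rho_jy_j^2/2}\big\rVert_F^2=\prod_j(1-|\rho_j|^2)^{-1/2}.
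\end{equation}

Now take $d\nu=e^{\ii\langle\eta,y\rangle}d\sigma$, whose total mass is $\widehat P(\xi)-\widehat Q(\xi)$. By \eqref{eq:fock} for $\sigma$ and the first formula in \eqref{eq:norms}, we have $|\int e^{-\norm{y-y'}^2/2}d\nu(y)|\le e^{\norm\eta^2/2}[\sigma]$ for every $y'$. Integrating against $\bar\nu$ yields
\begin{equation}\label{eq:modulate}
[\nu]^2\le2e^{\norm\eta^2/2}\,\MMD_h.
\end{equation}

On the strip $-1\le\operatorname{Re}z\le1/\beta$, define
\[ \rho_j(z)=\big(1+(j/B)^{2\beta}\big)^{-z},\qquad F(z)=\int\exp\Big(\frac12\sum_j(\rho_j(z)-1)y_j^2\Big)\,d\nu(y). \]
There $|\rho_j(z)|\le1+(j/B)^{2\beta}$. By \eqref{eq:image}, the series converges uniformly in $z$ for each $y$, and the exponent has real part at most $B/2$. So $F$ is continuous on the strip, analytic inside it, and bounded by $2e^{B/2}$.

The function $\phi(s)=-\log(1-(1+s^{2\beta})^{-2/\beta})$ is decreasing and integrable on $(0,\infty)$. Hence $\sum_{j\ge1}\phi(j/B)\le B\int_0^\infty\phi\le CB$. By \eqref{eq:fock} and the second formula in \eqref{eq:norms}, $|F(z)|\le e^{CB}[\nu]$ on the line $\operatorname{Re}z=1/\beta$. Hadamard's three lines theorem gives
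\[ |F(0)|\le(2e^{B/2})^{1-2\theta}\,(e^{CB}[\nu])^{2\theta}. \]
Since $F(0)=\widehat P(\xi)-\widehat Q(\xi)$, the lemma follows from \eqref{eq:modulate}.
\end{proof}

\smallskip\noindent\textbf{Extrapolation.} At high frequencies we can do better by using the bounded support again. Write $\norm\xi_*=\sup_{x\in\calK}|\langle\xi,x\rangle|=(\sum_jj^{-2\alpha}\xi_j^2)^{1/2}$.

\begin{lemma}\label{lem:extra}
Let $\xi=\xi^0+\dots+\xi^\ell$, where the summands involve disjoint sets of coordinates, and put $U_i=h^2\norm{T^{-1}\xi^i}^2$. For $1\le i\le\ell$, let $m_i\ge e^2\norm{\xi^i}_*$ be positive integers. Then
\begin{align*}
|\widehat P(\xi)-\widehat Q(\xi)|&\le2\Big(\prod_{i=1}^\ell(1+e^{-m_i})-1\Big)+2e^{C(B(h)+H)}\MMD_h^\theta,\\
H&=U_0+\sum_{i=1}^\ell m_i\log\Big(2+\frac{U_i}{m_i}\Big).
\end{align*}
\end{lemma}

\begin{proof}
For $m\ge1$ and $0<r\le1$, let $b_0,\dots,b_m$ be the values at $1$ of the Lagrange basis polynomials for the nodes $s_a=ra/m$, $0\le a\le m$. Then
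\[ \sum_a|b_a|\le\Big(\frac mr\Big)^m\sum_a\frac1{a!\,(m-a)!}\le\Big(\frac{2e}r\Big)^m. \]
For real $t$ with $|t|\le m/e^2$, the integral form of the interpolation remainder for $s\mapsto e^{\ii st}$ gives
\[ \Big|e^{\ii t}-\sum_ab_ae^{\ii s_at}\Big|\le\frac{|t|^{m+1}}{(m+1)!}\le e^{-m}. \]
For $x\in\calK$ and each $i\ge1$, apply this with $t=\langle\xi^i,x\rangle$, $m=m_i$ and $r=r_i=(1+U_i/m_i)^{-1/2}$. Multiply the $\ell$ approximations together, and then by $e^{\ii\langle\xi^0,x\rangle}$. The result differs from $e^{\ii\langle\xi,x\rangle}$ by at most $\prod_i(1+e^{-m_i})-1$. It is a linear combination of characters whose coefficients have total modulus at most $\prod_i(2e/r_i)^{m_i}$. Each of its frequencies $\zeta$ satisfies
\[ h^2\norm{T^{-1}\zeta}^2\le U_0+\sum_{i\ge1}r_i^2U_i\le U_0+\sum_{i\ge1}m_i. \]
Integrate against $P-Q$ and apply Lemma~\ref{lem:fourier} to each $\zeta$.
\end{proof}

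\smallskip\noindent\textbf{Smoothing.} Adding band-limited noise is a classical device, used for Wasserstein distances in \cite{Nguyen}. We need a version whose loss is only exponential in the dimension.

\begin{lemma}\label{lem:smooth}
Let $w_1,\dots,w_N\ge0$ have sum at most $2$, and let $\Xi$ be the set of $\xi\in\operatorname{span}(e_1,\dots,e_N)$ with $\xi_j^2\le\delta^{-2}(w_j+1/N)^{-1}$ for all $j\le N$. There is a constant $C_0$, independent of the $w_j$, such that $\sup_\Xi|\widehat P-\widehat Q|\le e^{-C_0N}$ implies $W_p(P,Q)\le C\delta$.
\end{lemma}

\begin{proof}
Fix a symmetric real random variable $Z$ that has all moments and whose characteristic function vanishes outside $[-1,1]$. For its density one can take the normalised square of the Fourier transform of an even smooth bump supported in $[-1/2,1/2]$. Put $s_j^2=\delta^2(w_j+1/N)$, so that $s_j\ge\delta/\sqrt N$ and $\sum s_j^2\le3\delta^2$. For $X\sim P$ and $Y\sim Q$, let
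\[ \widetilde X=(X_j+s_jZ_j)_{j\le N},\qquad\widetilde Y=(Y_j+s_jZ_j')_{j\le N}, \]
where the $Z_j,Z_j'$ are independent copies of $Z$. Let $g$ be the difference of the densities of $\widetilde X$ and $\widetilde Y$. Its Fourier transform is supported in $\Xi$, so Fourier inversion gives $\norm g_\infty\le e^{-C_0N}(\sqrt N/\delta)^N$.

Let $\psi(x)=\prod_{j\le N}(1+Nj^{2\alpha}x_j^2)$ on $\bbR^N$. Then
\[ \int\psi^{-1}=\pi^NN^{-N/2}(N!)^{-\alpha}\le(C\delta/\sqrt N)^N. \]
Conditioning on $X$, and using $X\in\calK$ and $N^{2\alpha}\delta^2\le1$, we find
\[ \bbE\psi(\widetilde X)=\bbE\prod_{j\le N}\big(1+Nj^{2\alpha}(X_j^2+s_j^2\,\bbE Z^2)\big)\le e^{N(1+3\bbE Z^2)}. \]
The same holds for $\widetilde Y$. By the Cauchy--Schwarz inequality,
\[ \norm g_1^2\le\norm g_\infty\Big(\int|g|^{1/2}\Big)^2\le\norm g_\infty\int|g|\psi\int\psi^{-1}\le e^{(C-C_0)N}. \]
Choose $C_0$ so that $\norm g_1\le e^{-N}$.

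Take a maximal coupling of $\widetilde X$ and $\widetilde Y$, and extend it by conditional distributions to a coupling of $(X,(Z_j))$ and $(Y,(Z_j'))$. On the event $\widetilde X=\widetilde Y$,
\[ \norm{X-Y}\le\Big(\sum s_j^2Z_j^2\Big)^{1/2}+\Big(\sum s_j^2Z_j'^2\Big)^{1/2}+2(N+1)^{-\alpha}. \]
By Minkowski's inequality, the right side has $L^{\max(p,2)}$ norm at most $C\delta$. Off that event, $\norm{X-Y}\le2$. Thus $W_p(P,Q)\le C\delta+2e^{-N/p}\le C\delta$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Fix $h>0$ and let $C_1=C_0+3$. We choose weights $w_j$ and a partition $J_0,\dots,J_\ell$ of $\{1,\dots,N\}$ with $\ell\le N$, and we let $\xi^i$ be the part of $\xi\in\Xi$ with coordinates in $J_i$. We then choose integers $m_i$ such that, for all $\xi\in\Xi$,
\begin{equation}\label{eq:goal}
m_i\ge\max\{e^2\norm{\xi^i}_*,\,C_1N\}\quad(1\le i\le\ell),\qquad H\le C\calE(h,\delta).
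\end{equation}
Whatever the weights, the relations $\xi_j^2\le N/\delta^2$ and $h^2=\delta v^{-\lambda}$ give
\begin{equation}\label{eq:crude}
h^2\norm{T^{-1}\xi}^2\le Ch^2\delta^{-2}N^{2+2\gamma}\le CN(N/v)^\lambda.
\end{equation}
If $v>N$, take $w_j=0$ and $\ell=0$. Then $H\le CN$ by \eqref{eq:crude}, and \eqref{eq:goal} holds.

Let $v\le N$. Put $S=\sum_{j=d}^Nj^{-\alpha}$ and $J_0=\{j\colon j<d\}$. Set $w_j=1/d$ for $j<d$, and $w_j=j^{-\alpha}/S$ for $j\ge d$. Either $J_0$ is empty or $d\le2v$, so
\[ U_0\le C\delta^{-1}d^{1-\alpha}\le CA. \]
For any block $J_i\subseteq[d,N]$ we have
\begin{equation}\label{eq:block}
\norm{\xi^i}_*^2\le\delta^{-2}S\sum_{j\in J_i}j^{-\alpha},\qquad U_i\le C\delta^{-1}v^{-\lambda}S\sum_{j\in J_i}j^{\lambda-1}.
\end{equation}

\emph{The case $\alpha\le1$.} Use the single block $J_1=\{d,\dots,N\}$, with $m_1=\lceil e^2S/\delta+C_1N\rceil$. Then $m_1\le CN$ if $\alpha<1$, and $m_1\le CN\log(2N/d)$ if $\alpha=1$. By \eqref{eq:crude}, $\log(2+U_1/m_1)\le C\log(2N/v)$. Now \eqref{eq:goal} follows from \eqref{eq:A}.

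\emph{The case $\alpha>1$.} Use the non-empty blocks $J_i=\{j\le N\colon2^{i-1}d\le j<2^id\}$, $i\ge1$, and put $K=\delta^{-1}d^{1-\alpha}$. Since $S\le Cd^{1-\alpha}$, \eqref{eq:block} gives
\[ \norm{\xi^i}_*\le CK2^{-i(\alpha-1)/2},\qquad U_i\le CK(2^id/v)^\lambda. \]
As $2^{i-1}d\le N$, we also have $N\le\delta^{-1}N^{1-\alpha}\le K2^{-(i-1)(\alpha-1)}$. So $m_i=\lceil C_2K2^{-i(\alpha-1)/2}\rceil$ satisfies the first part of \eqref{eq:goal} for a large constant $C_2$. By \eqref{eq:A},
\[ H\le U_0+CK\sum_{i\ge1}2^{-i(\alpha-1)/2}\big(i+\log(2d/v)\big)\le CA. \]

This establishes \eqref{eq:goal} in all cases. Lemma~\ref{lem:extra} now yields
\[ \sup_\Xi|\widehat P-\widehat Q|\le4Ne^{-C_1N}+2e^{C\calE(h,\delta)}\MMD_h^\theta. \]
Since $\calE\ge cN$, the right side is at most $e^{-C_0N}$ whenever $\MMD_h\le e^{-C_3\calE(h,\delta)}$, for a large constant $C_3$. In that case $W_p(P,Q)\le C\delta$ by Lemma~\ref{lem:smooth}. Rescaling $\delta$ by Lemma~\ref{lem:size}, we conclude that
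\[ W_p(P,Q)\ge\delta\quad\Longrightarrow\quad\MMD_h^2\ge e^{-C\calE(h,\delta)}\quad\text{for every }h>0, \]
where we may take $C\ge1$. By \eqref{eq:compare} and Jensen's inequality, $2\Delta(P,Q)\ge e^{-CL(\delta)}$. The factor $2$ is absorbed because $L\ge cN$.
\end{proof}

\section{Distant Distributions with Close Depths}\label{sec:upper}

We construct two measures with separated supports. Matching moments hides their difference from wide kernels, and a common diffuse component hides it from narrow ones.

\smallskip\noindent\textbf{Matching moments.} The first lemma is a dimension count.

\begin{lemma}\label{lem:pairs}
\emph{(i)} Let $q\ge n\ge1$ be integers and $r>0$. The closed ball of radius $r$ in $\bbR^n$ carries two finitely supported probability measures with equal moments up to total degree $q$, whose supports are at distance at least $rn/(6q)$.

\emph{(ii)} Let $\ell\ge1$ and $t=\lfloor\ell/10\rfloor$. There are two probability measures on $\{0,1\}^\ell$ that have the same marginal on every set of at most $t$ coordinates, and whose supports are at Hamming distance at least $t+1$.
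\end{lemma}

\begin{proof}
(i) By comparing volumes, a maximal $rn/(6q)$-separated subset of the ball has at least $(6q/n)^n$ points. The polynomials of degree at most $q$ form a space of dimension $\binom{q+n}n\le(2eq/n)^n$, which is smaller. So some non-zero signed measure on the subset annihilates them all. Its total mass is zero. Normalise its positive and negative parts.

(ii) The functions that depend on at most $t$ coordinates span a space of dimension $M=\sum_{i\le t}\binom\ell i$. The binary entropy of $1/10$ is less than $1/2$, so $M<2^{\ell/2}$. A maximal set with mutual distances greater than $t$ has at least $2^\ell/M>M$ points. Conclude as in (i).
\end{proof}

The next lemma uses the Chebyshev approximation of the exponential; compare \cite{SV,AA}.

\begin{lemma}\label{lem:cheb}
Let $P,Q$ be probability measures on a finite-dimensional subspace of $\calX$, supported in $\{\norm{Tx}\le R\}$, with equal moments up to degree $q$. Then
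\[ \MMD_h(P,Q)^2\le8\exp\Big(-\frac q2\arsinh\frac{qh^2}{R^2}\Big). \]
\end{lemma}

\begin{proof}
Let $b=R^2/h^2$. On the supports we can write $\norm{T(x-y)}^2/(2h^2)=b(1-\cos\varphi)$ with $\varphi$ real. Then $k_h(x,y)=\bbE\cos(M\varphi)$, where $M$ is the difference of two independent Poisson variables with mean $b/2$. For an integer $|m|\le q$, the function $\cos(m\varphi)$ is a polynomial of degree at most $2q$ in $(x,y)$. Each of its monomials has degree at most $q$ in $x$ or in $y$, so it integrates to zero against $(P-Q)\otimes(P-Q)$. Therefore, for $s>0$,
\[ \MMD_h^2\le4\,\bbP(|M|>q)\le8\exp\big(b(\cosh s-1)-qs\big). \]
Choose $\sinh s=q/b$. Then $b(\cosh s-1)=q\tanh(s/2)\le qs/2$.
\end{proof}

For $\alpha\ne1$, one block of coordinates suffices. At $\alpha=1$ all dyadic blocks matter equally, and we join them by the concatenation idea of coding theory \cite{Forney}.

\begin{lemma}\label{lem:wide}
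For every $h_0\ge h_*$ there are finitely supported $P_0,Q_0\in\calP(\frac12\calK)$, involving only odd coordinates, whose supports are at distance at least $c\delta$ and which satisfy
\[ \MMD_h(P_0,Q_0)^2\le8e^{-cA(h_0,\delta)}\qquad\text{for all }h\ge h_0. \]
\end{lemma}

\begin{proof}
Let $v\le N$ and $d$ correspond to $h_0$. Let $\calY_n$ be the $n$-dimensional span of the $e_j$ with $j$ odd and $2n\le j<4n$. For $x\in\calY_n$,
\[ \norm{Tx}\le n^{-\gamma}\norm x,\qquad\sum_jj^{2\alpha}x_j^2\le(4n)^{2\alpha}\norm x^2. \]

\emph{The case $\alpha\ne1$.} Take $n=N$ if $\alpha<1$, and $n=d$ if $\alpha>1$. Apply Lemma~\ref{lem:pairs}(i) in $\calY_n$ with $r=\frac12(4n)^{-\alpha}$ and $q=\lceil n^{1-\alpha}/\delta\rceil\ge n$. The supports lie in $\frac12\calK$ and are at distance at least $c\delta$. With $R=n^{-\beta}$ and $h\ge h_0$, we have $qh^2/R^2\ge(n/v)^\lambda\ge n/v$. Since $\arsinh y\ge\log(2y)$, the exponent in Lemma~\ref{lem:cheb} has size at least $\frac q2\log(2n/v)$. By \eqref{eq:A}, this is at least $cA(h_0,\delta)$.

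\emph{The case $\alpha=1$.} Put
\[ \ell=1+\big\lfloor\tfrac12\log_2(N/d)\big\rfloor,\qquad n_i=2^{i-1}\big\lceil\sqrt{dN}\,\big\rceil\le2N\quad(1\le i\le\ell). \]
The spaces $\calY_{n_i}$ use disjoint coordinates. In $\calY_{n_i}$, apply Lemma~\ref{lem:pairs}(i) with degree $2N$ and radius $r_i=1/(8n_i\sqrt\ell)$. This gives measures $\nu_i^0,\nu_i^1$ whose supports are at distance at least $1/(96N\sqrt\ell)$. Let $P_0$ and $Q_0$ be the mixtures of the product measures
\[ \nu_1^{z_1}\otimes\dots\otimes\nu_\ell^{z_\ell},\qquad z\in\{0,1\}^\ell, \]
under the two laws of $z$ from Lemma~\ref{lem:pairs}(ii).

Both measures live on $\frac12\calK$, because $\sum_i(4n_ir_i)^2=1/4$. A point in the support of $P_0$ and one in the support of $Q_0$ have different labels $z_i$ in at least $t+1\ge\ell/10$ blocks. Their distance is therefore at least $1/(96\sqrt{10}\,N)\ge c\delta$.

Let $q=2N(t+1)$. A monomial of degree at most $q$ has degree greater than $2N$ in at most $t$ blocks. Its integral against the product measure thus depends on at most $t$ of the labels. Hence $P_0$ and $Q_0$ have equal moments up to degree $q$, and $q\ge cN\log(2N/d)$. We may take $R=n_1^{-1-\gamma}$ in Lemma~\ref{lem:cheb}. Since $\lambda=2+2\gamma$, for $h\ge h_0$ we get
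\[ qh^2/R^2\ge2N\delta\,(n_1/v)^\lambda\ge(n_1/v)^2\ge N/v. \]
The exponent has size at least $cN\log(2N/d)\log(2N/v)\ge cA(h_0,\delta)$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Write $L=L(\delta)$. The function $A(\cdot,\delta)$ is continuous and increases to infinity, while $B$ decreases from infinity to zero. If $A(h_*,\delta)\le L/4$, choose $h_0\ge h_*$ and $h_1$ with $A(h_0,\delta)=B(h_1)=L/4$. Otherwise take $h_0=h_1=h_*$, and note that then $L\le CN\le CB(h_*)$ by Lemma~\ref{lem:size}. In both cases
\[ A(h_0,\delta)\ge cL,\qquad B(h_1)\ge cL, \]
and $\calE\le L/2$ on the possibly empty interval $(h_1,h_0)$. By the definition of $L$, that interval has $\mu$-mass at most $e^{-L/2}$.

Let $n=\lceil B(h_1)\rceil$. For $\delta_0$ small we have $n\le2B(h_1)$. Let $\Lambda\in\calP(\frac12\calK)$ be the law of
\[ \tfrac12(2n)^{-\alpha}n^{-1/2}\sum_{j=1}^n\epsilon_je_{2j}, \]
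where the $\epsilon_j$ are independent fair signs. For $h\le h_1$,
\[ \iint k_h\,d\Lambda\,d\Lambda=\prod_{j=1}^n\frac{1+\exp\big(-\tau_{2j}^2(2n)^{-2\alpha-1}h^{-2}\big)}2\le e^{-cn}, \]
because $\tau_{2j}^2(2n)^{-2\alpha-1}h^{-2}\ge c_T^2\,(B(h_1)/(2n))^{2\beta+1}\ge c$.

Take $P_0,Q_0$ from Lemma~\ref{lem:wide}, and let $P=P_0*\Lambda$ and $Q=Q_0*\Lambda$. These are finitely supported measures on $\calK$. Their supports are still at distance at least $c\delta$, as $\Lambda$ involves only even coordinates. The kernel $k_h$ factorises over odd and even coordinates, so
\[ \MMD_h(P,Q)^2=\MMD_h(P_0,Q_0)^2\iint k_h\,d\Lambda\,d\Lambda. \]
The first factor is at most $2$ and the second at most $1$. Integrating separately over $h\ge h_0$, $h_1<h<h_0$ and $h\le h_1$, we obtain from \eqref{eq:compare}
\[ \Delta(P,Q)^2\le8e^{-cL}+2e^{-L/2}+2e^{-cL}. \]
Since $L\ge cN$ is large, this gives $\Delta(P,Q)\le e^{-cL}$. Rescaling $\delta$ by Lemma~\ref{lem:size} completes the proof.
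\end{proof}

\section{Optimal Depths and Two-Sample Testing}\label{sec:optimal}

\subsection{Optimal Profiles}

Theorem~\ref{thm:main} shows that each depth considered so far needs at least $c\delta^{-1/\alpha}$ digits. A standard packing argument shows that no other bounded kernel does better, and the theorem identifies the profiles that reach this limit.

\begin{theorem}\label{thm:optimal}
\emph{(i)} For every kernel $k$ on $\calX$ with $k(x,x)\le1$, there are finitely supported $P,Q\in\calP(\calK)$ whose supports are at distance at least $\delta$ and whose embeddings differ everywhere by at most $\exp(-c\delta^{-1/\alpha})$.

\emph{(ii)} The depth with bandwidth distribution $\mu$ satisfies $\log(1/\calG(\delta))=O(\delta^{-1/\alpha})$ as $\delta\to0$ if and only if there is $M>1$ such that
\begin{equation}\label{eq:criterion}
\mu([s,Ms])\ge\exp\big(-Ms^{-2/(2\beta+1)}\big)\qquad\text{for all sufficiently small }s>0.
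\end{equation}
\end{theorem}

\begin{proof}
(i) Let $m=\lfloor(2\delta)^{-1/\alpha}\rfloor$. The set $\calK$ contains an $m$-dimensional ball of radius $2\delta$, and hence $2^m$ points at mutual distances at least $\delta$. Group them into $J=2^{m-1}$ pairs. From each pair, independently and with equal probabilities, give one point to $P$ and the other to $Q$, with mass $1/J$. Then $\bbE\,\MMD(P,Q)^2\le4/J$. So some assignment has $\Delta\le\MMD\le2/\sqrt J$.

(ii) We have $h_*\asymp\delta^{(2\beta+1)/(2\alpha)}$ and $B(h_*)\asymp N$. By Lemma~\ref{lem:size}, $\calE(h,\delta)/N$ stays bounded when $|\log(h/h_*)|$ does. Hence \eqref{eq:criterion} with $s=h_*$ gives $L=O(N)$.

Conversely, suppose that $L(\delta)\le M_1N$ for all small $\delta$. The set $\{h\colon\calE(h,\delta)\le2M_1N\}$ then has mass at least $e^{-M_1N}-e^{-2M_1N}$, which exceeds $e^{-2M_1N}$ for large $N$. By Lemma~\ref{lem:size} and the formula for $B$, the ratio $\calE/N$ tends to infinity with $|\log(h/h_*)|$, uniformly in $\delta$. So this set lies in $[h_*/M_2,M_2h_*]$ for some $M_2$ independent of $\delta$. Given a small $s$, choose $\delta$ with $s\le h_*/M_2\le Cs$. Then \eqref{eq:criterion} follows for $M$ large.
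\end{proof}

The Laplace profile satisfies \eqref{eq:criterion} for all $\alpha$ and $\gamma$, so it is optimal without knowledge of the smoothness. The same holds for the Mat\'ern profiles, for which $h^2$ has a gamma distribution. The projection depth becomes optimal when its univariate Gauss profile is replaced by the Laplace one, since $\mu$ is then a half-Cauchy law. The Gauss $h$-depth reaches the optimal order at a prescribed resolution $\delta$ exactly when its bandwidth is of order $\delta^{1+1/(2\alpha)}$.

Applying the proof of (i) to arbitrarily many orthonormal vectors also shows that no modulus tending to zero exists on the unit ball of $\calX$.

\subsection{Sample Size of the Two-Sample Test}

Let $P_n,Q_n$ be the empirical measures of independent samples of size $n$ from $P,Q\in\calP(\calK)$. Consider the test that rejects $P=Q$ when $\MMD(P_n,Q_n)^2>40/n$. This is a kernel test with a distribution-free threshold, of the kind introduced in \cite{Gretton}. Let $n(\delta)$ be the least $n$ for which its power is at least $0.9$ against all pairs with $W_p(P,Q)\ge\delta$.

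\begin{theorem}
The test has level at most $0.05$, and $\log n(\delta)\asymp L(\delta)$. Any test with this level and power requires $\log n\ge c\delta^{-1/\alpha}$.
\end{theorem}

\begin{proof}
The embedding of $(P_n-Q_n)-(P-Q)$ is centred and has expected squared norm at most $2/n$. By Markov's inequality, the rejection probability is at most $(n\,\MMD(P,Q)^2+2)/40$, and it is at least $0.95$ when $n\,\MMD(P,Q)^2\ge160$. This gives the level. It also shows that $n(\delta)$ is of the order of the reciprocal of $\inf\MMD(P,Q)^2$, taken over the alternatives. Now apply \eqref{eq:compare} and Theorem~\ref{thm:main}.

For the last claim, compare the random pair $(P,Q)$ from the proof of Theorem~\ref{thm:optimal}(i) with the null hypothesis that both laws are uniform on all $2J$ points. In both experiments the $2n$ observations fall in independent, uniformly chosen pairs. Given that these pairs are distinct, the data have the same law in both. The total variation distance is thus at most $2n^2/J$, whereas a test with the stated level and power needs it to be at least $0.85$.
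\end{proof}

For twice differentiable curves, that is $\alpha=2$, the test with the Gauss profile needs $\log n\asymp\delta^{-1}\log(1/\delta)$. With the Laplace profile it needs $\log n\asymp\delta^{-1/2}$, and no test improves on that order.

\section{Conclusion}\label{sec:conclusion}

We have determined how stably an $h$-depth that is a kernel mean embedding characterises distributions on a Sobolev ellipsoid. The answer covers every smoothness, including the critical value $\alpha=1$, and it extends to projection depths. Profiles that share the same estimation rate and the same characterisation property can differ greatly in stability. The optimal ones are those whose bandwidth distribution puts enough mass near every small scale.

Our bounds determine $\log(1/\calG(\delta))$ up to a constant factor, and we have not identified that constant. They concern the worst case over $\calP(\calK)$, and they assume that $T$ is diagonal in the basis that defines $\calK$. Distributions with unbounded support, and tests calibrated by permutation, are not covered.

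\end{document}
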